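# Countable Smoothness, Lineality Spaces and Critical Values of Higher-order Neustadt Differentiable Mappings in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far from smooth a mapping $f:\mathbb R^d\to\mathbb R^m$ can be if it has the one-sided higher-order Neustadt derivatives of Furukawa and Yoshinaga. Let $n\ge2$. We prove that the points of $n$-fold Neustadt differentiability are covered, without an exceptional set, by countably many sets on each of which $f$ agrees with a $C^{n-1,1}$ mapping. Each set lies in a $C^{n-1,1}$ manifold whose tangent spaces along the set are the lineality spaces of the first derivative. Here $C^{n-1,1}$ cannot be replaced by $C^n$. Differentiability of order $n$ at a single point already makes the first derivative, as a function of the direction, a continuous selection of countably many $C^{n-2,1}$ mappings. Every positively homogeneous selection of this kind occurs if the $n$-th difference quotient is only required to be bounded. For $d>m$ we deduce a Morse–Sard theorem with the classical order $d-m+1$. We also obtain a multiplier rule without convexity for almost every right-hand side of a mathematical program. For this the data, including the signed distance to the closed constraint set, are assumed $\max\{2,d\}$-times Neustadt differentiable, and the cones of feasible directions of that set are assumed nonempty.

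## 1. Introduction

Higher-order optimality conditions are obtained by following the data of a problem along polynomial arcs. For this purpose one needs only one-sided expansions along each arc. Extending a derivative of Neustadt [12], Furukawa and Yoshinaga [9] defined such derivatives of every order and applied them to the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\in B,\ x\in Q. \tag{1.1}$$

Their derivatives need not be linear or convex in the direction. No uniformity is required in the base point or in the lower coefficients of the arc.

It is natural to ask how much nonsmoothness this hypothesis really admits. We answer the question in finite dimensions. For $n\ge2$, an everywhere $n$-times Neustadt differentiable mapping is made of countably many $C^{n-1,1}$ pieces, and its kinks lie on $C^{n-1,1}$ manifolds of the dimensions indicated by its first derivative (Theorem 5.1). A similar rigidity, lower by one order, holds in the direction variable at a single point (Theorem 4.1).

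Decompositions of this kind are known for functions with Taylor polynomials [7, 8, 10], where they rest on a comparison of the polynomials at two nearby points. In our setting the terms of the expansion are merely positively homogeneous in the direction, so there are no polynomials to compare. The main step is to construct polynomials from these terms and to verify Whitney's compatibility conditions with no loss of order (Theorem 3.1).

The structure theorem yields a Morse–Sard theorem (Theorem 6.1). The closest nonsmooth versions assume Taylor polynomials at the critical points [2, 3], definability [6], or a given representation as a selection of a compactly indexed countable family of smooth functions [4]. Ours assumes only pointwise one-sided derivatives. In the last section we return to (1.1), with $Q$ open and suitable differentiability assumptions on $f$, $g$ and $B$. We show that for almost every translate of $B$ the first-order condition of [9] is equivalent to a Lagrange multiplier rule.

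## 2. Neustadt Derivatives and Countably Smooth Mappings

This section contains the definitions and the two classical theorems that we use. Throughout, $U\subset\mathbb R^d$ is open and norms are Euclidean. The class $C^{k-1,1}$ consists of the $C^{k-1}$ mappings whose derivatives of order $k-1$ are locally Lipschitz. Submanifolds are embedded but need not be closed.

DEFINITION 2.1. Following [9], a mapping $f:U\to\mathbb R^m$ is *$n$-times Neustadt differentiable* at $x_0$ if, successively for $l=1,\dots,n$ and for all $x_1,\dots,x_l\in\mathbb R^d$, the quotient

$$\frac1{\lambda^l}\Big[f\Big(\sum_{i=0}^{l-1}\lambda^ix_i+\lambda^ly\Big)-f(x_0)-\sum_{i=1}^{l-1}\lambda^if^{(i)}(x_0,\dots,x_{i-1};x_i)\Big] \tag{2.1}$$

has a limit $f^{(l)}(x_0,\dots,x_{l-1};x_l)\in\mathbb R^m$ as $y\to x_l$ and $\lambda\downarrow0$.

For $n\ge2$ we say that $f$ is *of class $\mathcal N_n$* at $x_0$ if it is $(n-1)$-times Neustadt differentiable there and, for each choice of $x_1,\dots,x_n$, the quotient (2.1) with $l=n$ is bounded for $y$ near $x_n$ and small $\lambda>0$.

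Thus $n$-fold Neustadt differentiability implies class $\mathcal N_n$. We use two elementary facts.

First, $f$ is once Neustadt differentiable at $x_0$, with $f^{(1)}(x_0;\cdot)=p$, if and only if $p$ is continuous and positively homogeneous and

$$f(x_0+z)=f(x_0)+p(z)+o(|z|); \tag{2.2}$$

see [13]. In particular $f$ is then continuous at $x_0$.

Second, a locally Lipschitz $f$ is $n$-times Neustadt differentiable as soon as it equals a polynomial in $\lambda$ plus $o(\lambda^n)$, as $\lambda\downarrow0$, along every polynomial arc.

DEFINITION 2.2. A mapping $f$ is *countably $C^{k-1,1}$* on a set $E$ if there are $C^{k-1,1}$ mappings $G_1,G_2,\dots$ on $\mathbb R^d$ such that each $x\in E$ satisfies $f(x)=G_i(x)$ for some $i$. *Countably $C^k$* is defined in the same way.

By Baire's theorem, a continuous mapping which is countably $C^{k-1,1}$ (or $C^k$) on $U$ is of that class on a dense open subset of $U$.

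DEFINITION 2.3. For a continuous positively homogeneous $p:\mathbb R^d\to\mathbb R^m$, let

$$\Gamma(p)=\{(e,b)\in\mathbb R^d\times\mathbb R^m\mid p(z+e)=p(z)+b\ \text{ for all } z\}.$$

This set is a group and a cone, hence a linear subspace. Its projection $L(p)\subset\mathbb R^d$ is the *lineality space* of $p$. The restriction of $p$ to $L(p)$ is linear, with graph $\Gamma(p)$. For $p_x=f^{(1)}(x;\cdot)$ we write $L_x=L(p_x)$ and $\Gamma_x=\Gamma(p_x)$.

By (2.2), $L_x=\mathbb R^d$ exactly when $f$ is Fréchet differentiable at $x$.

**Whitney's extension theorem** ([15, Ch. VI, Theorem 4]). *Let $A\subset\mathbb R^d$, and let $P_x$, $x\in A$, be polynomials of degree less than $k$. Suppose that for some $K$,*

$$|\partial^\alpha P_x(x)|\le K,\qquad|\partial^\alpha(P_x-P_y)(y)|\le K|x-y|^{k-|\alpha|}\qquad(x,y\in A,\ |\alpha|<k). \tag{2.3}$$

*Then some $C^{k-1,1}$ mapping on $\mathbb R^d$ has the Taylor polynomial $P_x$ at each $x\in A$.*

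The set $A$ need not be closed, since the field extends to $\operatorname{cl}A$ by continuity.

**Bates' theorem** ([5], applied in charts). *Let $M$ be an $l$-dimensional $C^{n-1,1}$ manifold, where $n\ge\max\{2,l-m+1\}$. The critical values of a $C^{n-1,1}$ mapping $M\to\mathbb R^m$ form a Lebesgue null set.*

For $l\le m$ this is Sard's theorem for $C^1$ mappings.

## 3. Whitney Fields Determined by One-sided Expansions

In this section $k\ge1$, and $g$ is an arbitrary $\mathbb R^m$-valued mapping on a subset of $\mathbb R^d$. An estimate for $g$ at a point includes the requirement that $g$ be defined there.

DEFINITION 3.1. An open ball $W\subset\mathbb R^d$ is *admissible* (of order $k$) at $x$ if there are a constant $C>0$ and continuous mappings $H_0^x\equiv g(x),H_1^x,\dots,H_{k-1}^x$ on $W$ such that

$$\Big|g(x+tz)-\sum_{j=0}^{k-1}t^jH_j^x(z)\Big|\le Ct^k\qquad(z\in W,\ 0<t\le1/C). \tag{3.1}$$

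The coefficients in (3.1) are unique. Hence $H_j^x$ extends to a continuous mapping, positively homogeneous of degree $j$, on the cone $\bigcup_{t>0}tW$. Every ball contained in an admissible ball is admissible. We call a ball *rational* if its center and radius are rational.

PROPOSITION 3.1. *Let $O\subset\mathbb R^d$ be open. Suppose that for each $u\in O$ there are a polynomial $\pi_u$ of degree less than $k$, with $\pi_u(0)=g(x)$, and a positive integer $C$ such that*

$$|g(x+tz)-\pi_u(t)|\le Ct^k\qquad(0<t\le1/C,\ |z-u|\le t^{k-1}/C). \tag{3.2}$$

*Then every nonempty open subset of $O$ contains a rational ball admissible at $x$. If $g$ is continuous on a neighborhood of $x$, it suffices to assume (3.2) for $z=u$.*

PROOF. Let $S_C$ be the set of $u\in O$ for which (3.2) holds with the constant $C$. These sets increase to $O$. Let $u_i\in S_C$ and $u_i\to u\in O$. For each fixed $t\in(0,1/C]$,

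$$\limsup_{i\to\infty}|g(x+tu)-\pi_{u_i}(t)|\le Ct^k.$$

Under the alternative hypothesis this follows from continuity, if we take $O$ bounded and $C$ large, as we may.

The polynomials $\pi_{u_i}$ are therefore bounded at $k$ distinct points, and so their coefficients are bounded. Every cluster point $\pi$ satisfies $|g(x+tu)-\pi(t)|\le Ct^k$ on $(0,1/C]$, which forces $\pi=\pi_u$. Thus $\pi_{u_i}\to\pi_u$. It follows that $u\mapsto\pi_u$ is continuous on $O\cap\operatorname{cl}S_C$ and that

$$|g(x+tu)-\pi_u(t)|\le Ct^k\qquad(u\in O\cap\operatorname{cl}S_C,\ 0<t\le1/C). \tag{3.3}$$

By Baire's theorem, every nonempty open subset of $O$ contains a ball lying in some $\operatorname{cl}S_C$. □

Fix $\varphi\in C^\infty$ with compact support in the open unit ball and with integral one. For a ball $W$ of center $w$ and radius $4c$, put $\varphi_W(z)=c^{-d}\varphi((z-w)/c)$.

THEOREM 3.1. *Fix a ball $W$, and let $E$ be the set of points at which $W$ is admissible of order $k$. There are $C^{k-1,1}$ mappings $G_1,G_2,\dots$ on $\mathbb R^d$ with the following property. For each $x\in E$ there is an $i$ such that $G_i(x)=g(x)$ and, if $k\ge2$,*

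$$DG_i(x)e=-\int H_1^x(z)\,\partial_e\varphi_W(z)\,dz\qquad(e\in\mathbb R^d). \tag{3.4}$$

PROOF. Let $4c$ be the radius of $W$, and put $\nu=k-1$. For $x\in E$ define

$$\psi_j^x(v)=\int H_j^x(z+v)\varphi_W(z)\,dz\quad(|v|<3c),\qquad P_x(x+v)=\sum_{j=0}^{\nu}\frac1{j!}D^j\psi_j^x(0)(v,\dots,v).$$

Each $\psi_j^x$ is smooth and contributes only its Taylor term of degree $j$. We have $P_x(x)=g(x)$, and for $k\ge2$ the derivative $DP_x(x)e$ is the right side of (3.4).

Cover $E$ by countably many subsets $A$ such that (3.1) holds on $A$ with one constant $C$, the quantities $\partial^\alpha P_x(x)$ are bounded on $A$, and $\operatorname{diam}A\le c/C$. It suffices to prove the second estimate of (2.3) on each $A$.

Let $x$ and $y=x+ru$ belong to $A$, where $|u|=1$ and $r>0$. The constants in the symbols $O(\cdot)$ below do not depend on $x$ and $y$. Fix $\alpha$ with $l=|\alpha|\le\nu$, put $\phi=(-1)^l\partial^\alpha\varphi_W$, and let

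$$\xi_j(a)=\partial^\alpha\psi_j^x(au)=\int H_j^x(z+au)\phi(z)\,dz,\qquad\eta_j(b)=\partial^\alpha\psi_j^y(bu)=\int H_j^y(z+bu)\phi(z)\,dz.$$

*Step 1. Comparison of the two expansions.* Let

$$\mathcal D=\{(a,b)\in\mathbb R^2\mid |a|\le2c,\ |b|\le2c,\ a-b\ge c\}.$$

For $(a,b)\in\mathcal D$ the number $t=r/(a-b)$ is at most $1/C$, and

$$x+t(z+au)=y+t(z+bu).$$

Apply (3.1) at $x$ and at $y$ to this point. By homogeneity, the mapping

$$\varepsilon(\zeta)=\sum_{j=0}^{\nu}r^j\big[H_j^x(\zeta+u)-H_j^y(\zeta)\big]$$

is $O(r^k)$ at all points $\zeta=(z+bu)/(a-b)$ with $z\in\operatorname{supp}\varphi_W$ and $(a,b)\in\mathcal D$. These points lie in a fixed bounded set. Moreover,

$$\sum_{j=0}^{\nu}\frac{r^j\big(\xi_j(a)-\eta_j(b)\big)}{(a-b)^j}=(a-b)^d\int\varepsilon(\zeta)\,\phi\big((a-b)\zeta-bu\big)\,d\zeta. \tag{3.5}$$

The factor $\varepsilon(\zeta)$ does not depend on $(a,b)$. Differentiating under the integral, we see that (3.5) and its derivatives in $a$ up to order $k$ are $O(r^k)$ on $\mathcal D$. The same is then true of $\Phi-\Psi$, where

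$$\Phi(a,b)=\sum_{j=0}^{\nu}r^j(a-b)^{\nu-j}\xi_j(a),\qquad\Psi(a,b)=\sum_{j=0}^{\nu}r^j(a-b)^{\nu-j}\eta_j(b).$$

*Step 2. Extrapolation to $a=b=0$.* Since $\Psi$ is a polynomial of degree at most $\nu$ in $a$, we have $\partial_a^k\Psi=0$. Hence $\partial_a^k\Phi=O(r^k)$ on the rectangle $[0,2c]\times[-2c,-c]\subset\mathcal D$. But $\partial_a^k\Phi$ is a polynomial of degree at most $\nu$ in $b$. By the equivalence of norms on such polynomials,

$$\partial_a^k\Phi(a,0)=O(r^k)\qquad(0\le a\le2c).$$

Let $T$ be the Taylor polynomial of degree $\nu$ of $\Phi(\cdot,0)$ at $0$. Then $\Phi(a,0)-T(a)=O(r^k)$ on $[0,2c]$. Since $[c,2c]\times\{0\}\subset\mathcal D$, the polynomial $T-\Psi(\cdot,0)$ is $O(r^k)$ on $[c,2c]$. Consequently all its coefficients are $O(r^k)$.

*Step 3. Identification of a coefficient.* The coefficient of $a^{\nu-l}$ in $T$ is

$$\sum_{j=l}^{\nu}r^j\,\frac{\xi_j^{(j-l)}(0)}{(j-l)!}=r^l\,\partial^\alpha P_x(y).$$

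In $\Psi(\cdot,0)$ it is $r^l\eta_l(0)=r^l\,\partial^\alpha P_y(y)$. Therefore $\partial^\alpha(P_x-P_y)(y)=O(r^{k-l})$, and Whitney's theorem completes the proof. □

As there are only countably many rational balls, Proposition 3.1 and Theorem 3.1 give the following statement, which involves only straight rays.

COROLLARY 3.1. *Let $g:U\to\mathbb R^m$ be continuous and let $E\subset U$. Suppose that for each $x\in E$ there is a nonempty open set of directions $u$ for which $g(x+tu)$ equals a polynomial in $t$ plus $O(t^k)$ as $t\downarrow0$. No uniformity in $x$ or $u$ is assumed. Then $g$ is countably $C^{k-1,1}$ on $E$.*

REMARK 3.1. Splitting a set according to the size of the remainder, and testing the remainder against a mollifier, are familiar from Calderón and Zygmund [7]; see also [10]. If the $H_j^x$ are polynomials, $P_x$ is the usual Taylor polynomial and the compatibility estimate is classical. Step 2 is what allows arbitrary homogeneous terms.

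## 4. The First-order Derivative at a Single Point

By (2.2), every continuous positively homogeneous mapping is a first-order Neustadt derivative. We now determine which of them are compatible with class $\mathcal N_n$. The idea is that parabolas issuing from $x_0$ become rays after blowing up $x_0$.

THEOREM 4.1. *Let $n\ge2$, $x_0\in\mathbb R^d$ and $p:\mathbb R^d\to\mathbb R^m$. The following are equivalent.*

(a) *$p=f^{(1)}(x_0;\cdot)$ for some mapping $f$ of class $\mathcal N_n$ at $x_0$.*

(b) *The same holds with $f$ continuous on $\mathbb R^d$.*

(c) *$p$ is continuous, positively homogeneous and countably $C^{n-2,1}$ on $\mathbb R^d$.*

*If in (c) $p$ is countably $C^{n-1}$, then $f$ in (b) can be chosen $n$-times Neustadt differentiable at $x_0$.*

PROOF. We may take $x_0=0$ and $f(0)=0$. Clearly (b) implies (a).

(a)⇒(c). Define $g(\theta,0)=p(\theta)$ for $\theta\in\mathbb R^d$, and $g(\theta,\lambda)=f(\lambda\theta)/\lambda$ when $\lambda>0$ and $\lambda\theta\in U$. We verify (3.2) in $\mathbb R^{d+1}$ at the point $(\theta,0)$, with $k=n-1$ and $O=\{(h,s)\mid s>0\}$.

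Fix $(h,s)\in O$, let $|(h',s')-(h,s)|\le t^{n-2}/C$, and put $\lambda=ts'$. Then

$$g(\theta+th',ts')=\frac1\lambda f\Big(\lambda\theta+\lambda^2\frac hs+\lambda^nv\Big),\qquad v=\lambda^{2-n}\Big(\frac{h'}{s'}-\frac hs\Big).$$

The vector $v$ is uniformly small when $C$ is large. Apply Definition 2.1 with $x_1=\theta$, $x_2=h/s$, and $x_i=0$ for $i\ge3$. The displayed value is a fixed polynomial in $\lambda$, of degree at most $n-2$ and with constant term $p(\theta)$, plus $O(\lambda^{n-1})$. Since $\lambda=ts+O(t^{n-1})$, we obtain (3.2).

By Proposition 3.1 and Theorem 3.1, $g$ is countably $C^{n-2,1}$ on $\mathbb R^d\times\{0\}$. Together with (2.2), this proves (c).

(c)⇒(b). Choose $C^{n-2,1}$ mappings $G_1,G_2,\dots$ such that the compact sets

$$A_i=\{\omega\mid|\omega|=1,\ G_i(\omega)=p(\omega)\}$$

are nonempty and cover the unit sphere. Write $z=r\omega$ with $r>0$ and $|\omega|=1$, and put $q_i(z)=rG_i(\omega)$. Choose $r_i\downarrow0$ so that $|G_i(\omega)-p(\omega)|\le1/i$ whenever $\operatorname{dist}(\omega,A_i)\le2r_i^{1/n}$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

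$$\chi_i(z)=\chi\big(r^{-1/n}\operatorname{dist}(\omega,A_i)\big)\,\chi(2r/r_i),\qquad f=p+\sum_i\Big(\chi_i\prod_{j<i}(1-\chi_j)\Big)(q_i-p),$$

and $f(0)=0$.

The sum is locally finite away from $0$, and its weights add up to at most one. Where $\chi_i>0$, the number $|G_i(\omega)-p(\omega)|$ is at most $1/i$, and for fixed $i$ it tends to zero uniformly as $r\to0$. Hence $f(z)=p(z)+o(|z|)$. So $f$ is continuous and $f^{(1)}(0;\cdot)=p$.

Let $|\theta|=1$, and let $i$ be the first index with $\theta\in A_i$. If $r$ is small and $|\omega-\theta|\le r^{1/n}$, then $\chi_i=1$ and $\chi_j=0$ for $j<i$. Thus

$$f(r\omega)=q_i(r\omega)\qquad(r\text{ small},\ |\omega-\theta|\le r^{1/n}). \tag{4.1}$$

Now let $l\le n$ and $z=\sum_{j=1}^{l-1}\lambda^jx_j+\lambda^ly$, where $y\to x_l$ and $\lambda\downarrow0$. If $x_1=\dots=x_{l-1}=0$, then $f(z)=\lambda^lp(x_l)+o(\lambda^l)$.

Otherwise let $s<l$ be the first index with $x_s\ne0$, and put $\theta=x_s/|x_s|$. Then $|\omega-\theta|=O(\lambda)$, while $r^{1/n}$ is of order $\lambda^{s/n}$ with $s<n$. So (4.1) gives

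$$f(z)=\lambda^sq_i(x_s+\lambda x_{s+1}+\dots+\lambda^{l-s}y).$$

If $l-s\le n-2$, Taylor's formula shows that this is a polynomial in $\lambda$, independent of $y$, plus $o(\lambda^l)$. In the remaining case $l=n$, $s=1$, it gives such a polynomial plus $O(\lambda^n)$. The last error is $o(\lambda^n)$ if $G_i\in C^{n-1}$.

By induction on $l$ and the uniqueness of expansions, the coefficients are the Neustadt derivatives. This proves (b) and the last assertion. □

REMARK 4.1. The equivalence concerns class $\mathcal N_n$. For $n$-fold differentiability itself, the theorem gives the necessary condition "countably $C^{n-2,1}$" and the sufficient condition "countably $C^{n-1}$".

REMARK 4.2. If $f$ is three times Neustadt differentiable at $x_0$, then $f^{(1)}(x_0;\cdot)$ is $C^{1,1}$ on a dense open set. So first-order data alone can rule out higher derivatives. For example, suppose that the first derivative of a maximum type functional on $\mathbb R^2$ is the support function of a convex set whose edge normals are dense in an arc. Then the functional is not three times Neustadt differentiable at that point, however smooth the functions being maximized are.

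## 5. Smooth Manifolds Tangent to the Lineality Spaces

We now let the base point vary. The following two propositions, used together with Theorem 4.1, allow us to recognize the lineality space from only a part of the directions. In both, $p:\mathbb R^d\to\mathbb R^m$ is continuous and positively homogeneous.

PROPOSITION 5.1. *Let $p$ be countably $C^1$. If $\partial_ep=b$ in the sense of distributions on a dense open set $\Omega$, then $(e,b)\in\Gamma(p)$.*

PROOF. For each open interval $I$ with rational ends, the set of $z$ such that $z+Ie$ meets $\Omega$ is open and dense. Hence, for a dense set of $z$, the open set $\{t\mid z+te\in\Omega\}$ is dense in $\mathbb R$. Fix such a $z$, and let $\psi$ be a component of $t\mapsto p(z+te)-tb$. By the continuity of $p$, it suffices to prove that $\psi$ is constant.

Let $Z$ be the set of points near which $\psi$ is not constant. It is closed and nowhere dense, and it has no isolated points because $\psi$ is continuous. Suppose that $Z\ne\emptyset$. Baire's theorem gives an open interval $I$ meeting $Z$ and a $C^1$ function $G$ with $\psi=G$ on $Z\cap I$.

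Every neighborhood of a point of $Z\cap I$ contains a component of $\mathbb R\setminus Z$ with both ends in $Z\cap I$. The values of $G$ at these ends are equal. By Rolle's theorem and the continuity of $G'$, we get $G'=0$ on $Z\cap I$. So $\psi(Z\cap I)$ is null, while $\psi(I\setminus Z)$ is countable. The interval $\psi(I)$ is therefore a point, which contradicts $Z\cap I\ne\emptyset$. □

PROPOSITION 5.2. *Let $p$ be countably $C^{0,1}$. There is a positive integer $\kappa$ such that, for every $(e,b)$ with $|e|\le1$, the set*

$$\{z\mid|z|\le\kappa,\ \ |p(z+e)-p(z)-b|\ge\kappa^{-1}\operatorname{dist}((e,b),\Gamma(p))\}$$

*has measure at least $1/\kappa$.*

PROOF. Suppose that each $\kappa$ admits a counterexample $(e_\kappa,b_\kappa)$. Subtracting the element of $\Gamma(p)$ that lies over the orthogonal projection of $e_\kappa$ on $L(p)$, we may assume that $e_\kappa\perp L(p)$. For large $\kappa$ the number $\tau_\kappa=|(e_\kappa,b_\kappa)|$ is positive, and

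$$\tau_\kappa^{-1}\big[p(z+e_\kappa)-p(z)-b_\kappa\big]\to0\quad\text{locally in measure.} \tag{5.1}$$

Along a subsequence, $\tau_\kappa\to\tau\in[0,\infty]$ and $(e_\kappa,b_\kappa)/\tau_\kappa\to(e,b)$. This limit is a unit vector with $e\perp L(p)$, so it is not in $\Gamma(p)$.

If $\tau=\infty$, then $e=0$, and (5.1) gives $b=0$. If $0<\tau<\infty$, then (5.1) gives $\tau(e,b)\in\Gamma(p)$. Both are impossible.

Let $\tau=0$. Cover $\mathbb R^d$ by closed sets $A_i=\{p=G_i\}$ with $G_i$ locally Lipschitz. By the continuity of translations in $L^1_{\rm loc}$, the points $z\in A_i$ with $z+e_\kappa\notin A_i$ have measure tending to zero in each ball. Rademacher's theorem and (5.1) then give $DG_i(z)e=b$ for almost all $z\in A_i$.

By Fubini's theorem, the following holds for almost every $z$ and every $i$. On the set $\{t\mid z+te\in A_i\}$, each component of $t\mapsto p(z+te)-tb$ agrees with a locally Lipschitz function whose derivative vanishes almost everywhere on that set. The component therefore has null range, and being continuous it is constant. By the continuity of $p$ we get $(e,b)\in\Gamma(p)$, a contradiction. □

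THEOREM 5.1. *Let $n\ge2$, let $f:U\to\mathbb R^m$ be any mapping, and let $E$ be the set of points at which $f$ is of class $\mathcal N_n$. There is a countable family of pairs $(M,G)$, where $M$ is a $C^{n-1,1}$ submanifold of $\mathbb R^d$ and $G:\mathbb R^d\to\mathbb R^m$ is $C^{n-1,1}$, such that every $x\in E$ satisfies, for some pair,*

$$x\in M,\qquad T_xM=L_x,\qquad G(x)=f(x),\qquad DG(x)e=f^{(1)}(x;e)\quad(e\in L_x). \tag{5.2}$$

PROOF. Take $x_1=u$ and $x_2=\dots=x_n=0$ in Definition 2.1. This shows that $f$ satisfies (3.2) at every $x\in E$, with $k=n$ and $O=\mathbb R^d$. The linear coefficient of $\pi_u$ is $p_x(u)$.

*Case 1: $n\ge3$.* Let $\mathcal G$ be the countable family of mappings given by Theorem 3.1 for all rational balls. Fix $x\in E$. For every rational ball $W$ admissible at $x$ there is a $G_W\in\mathcal G$ with

$$G_W(x)=f(x),\qquad DG_W(x)e=-\int p_x\,\partial_e\varphi_W .$$

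If $e\in L_x$, then $DG_W(x)e=p_x(e)$ for all these $W$.

Conversely, suppose that $DG_W(x)e$ has the same value $b$ for all these $W$. These values are mollifications of $\partial_ep_x$. Varying the centers and letting the radii tend to zero, we get $\partial_ep_x=b$ on the union of the admissible balls. This union is open, and it is dense by Proposition 3.1. By Theorem 4.1, $p_x$ is countably $C^1$, so Proposition 5.1 gives $e\in L_x$.

Thus, for a fixed admissible rational ball $W_0$,

$$L_x=\bigcap_W\ker D(G_W-G_{W_0})(x).$$

Among the components of the mappings $G_W-G_{W_0}$, choose $d-\dim L_x$ whose gradients at $x$ are independent. They form a mapping $\Theta$ with $\Theta(x)=0$ and $\ker D\Theta(x)=L_x$. Let $M$ be the set where $\Theta=0$ and $D\Theta$ is surjective; if $L_x=\mathbb R^d$, let $M=\mathbb R^d$. Then $(M,G_{W_0})$ satisfies (5.2), and only countably many pairs arise in this way.

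*Case 2: $n=2$.* For $x\in E$, Theorem 4.1 allows us to apply Proposition 5.2 to $p_x$, which gives an integer $\kappa$. By (3.3) there are an integer $C$ and a closed set $Z_x$ such that

$$|f(x+tz)-f(x)-tp_x(z)|\le Ct^2\qquad(z\in Z_x,\ 0<t\le1/C),$$

and such that $\{|z|\le\kappa+2\}\setminus Z_x$ has measure less than $1/(4\kappa)$. Cover $E$ by countably many subsets $A$ on which $\kappa$ and $C$ are constant and whose diameters are at most $1/(2C)$.

Let $x$ and $y=x+ru$ belong to $A$, with $|u|=1$ and $r>0$, and put $b=(f(y)-f(x))/r$. For $s\in\{\frac12,1\}$ and $t=r/s$ we have $x+t(z+su)=y+tz$. Hence, uniformly on $A$,

$$p_x(z+su)-p_y(z)-sb=O(r)\qquad(z\in Z_y,\ z+su\in Z_x). \tag{5.3}$$

Subtract the relations for the two values of $s$, and put $w=z+u/2$. This gives

$$p_x(w+u/2)-p_x(w)-b/2=O(r).$$

Next let $(e,\beta)$ be a unit vector of $\Gamma_y$. Subtract the relations with $s=1$ at $z+e$ and at $z$, and put $w=z+u$. This gives

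$$p_x(w+e)-p_x(w)-\beta=O(r).$$

Each of these two estimates requires at most four translates of $w$, by vectors of length at most $2$, to lie in $Z_x$ or $Z_y$. So each holds for all $|w|\le\kappa$ outside a set of measure less than $1/\kappa$. Writing $\hat x=(x,f(x))$, we conclude from Proposition 5.2 that

$$\operatorname{dist}(\hat y-\hat x,\Gamma_x)=O(r^2),\qquad\operatorname{dist}(v,\Gamma_x)=O(r|v|)\quad(v\in\Gamma_y). \tag{5.4}$$

After a further countable subdivision of $A$, there is a coordinate subspace $L\subset\mathbb R^d$ such that the $\Gamma_x$, $x\in A$, are graphs of uniformly bounded linear mappings $\Lambda_x:L\to L^\perp\times\mathbb R^m$. Write $\hat x=(x',x'')$ accordingly. Then (5.4) becomes

$$|y''-x''-\Lambda_x(y'-x')|=O(r^2),\qquad\|\Lambda_x-\Lambda_y\|=O(r).$$

Subdividing into sets of small diameter, we obtain $r=O(|y'-x'|)$ from the first relation. Whitney's theorem now gives a $C^{1,1}$ mapping $(J_1,J_2):L\to L^\perp\times\mathbb R^m$ with value $x''$ and derivative $\Lambda_x$ at each $x'$. Take for $M$ the graph of $J_1$, and for $G$ the composition of $J_2$ with the projection onto $L$. Then (5.2) holds on $A$. □

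COROLLARY 5.1. *Let $n\ge2$, and let $f$ be of class $\mathcal N_n$ at every point of $U$. Then $f$ is countably $C^{n-1,1}$ on $U$ and is $C^{n-1,1}$ on a dense open subset. For each $l$, the set $\{x\mid\dim L_x=l\}$ is covered by countably many $l$-dimensional $C^{n-1,1}$ manifolds.*

REMARK 5.1. The class $C^{n-1,1}$ cannot be replaced by $C^n$, even for mappings that are $n$-times Neustadt differentiable everywhere. Let $\psi$ be an $n$-fold primitive of a bounded increasing function with a dense set of jumps. It has one-sided Taylor expansions of order $n$ at every point. Hence $\psi$ and $f(s,t)=|t-\psi(s)|$ are $n$-times Neustadt differentiable everywhere. But $\psi$ is $C^n$ on no interval. By Baire's theorem it is not countably $C^n$, and its graph, which is the set $\{\dim L_x=1\}$ for $f$, is not covered by countably many $C^n$ curves.

REMARK 5.2. Under first-order assumptions, the size of the set where a one-sided directional derivative fails to be linear was studied by Luiro [11] and Zajíček [17]. For convex functions, Alberti [1] proved that the singular sets are $C^2$-rectifiable, which allows exceptional null sets. Theorem 5.1 holds at every order $n\ge2$ and omits no point of $E$. The latter feature is needed in the next section, since a null set of points may have an image of positive measure.

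## 6. Critical Values

Theorem 5.1 reduces the study of critical values to the smooth case. The appropriate notion of criticality involves only the first derivative.

DEFINITION 6.1. Let $f:U\to\mathbb R^m$ be Neustadt differentiable at $x$. We call $x$ *critical* if $f^{(1)}(x;L_x)\ne\mathbb R^m$.

At points of Fréchet differentiability this is the usual notion. Every point at which $f^{(1)}(x;\cdot)$ is not surjective is critical. For $m=1$ this includes all points with $f^{(1)}(x;\cdot)\ge0$.

THEOREM 6.1. *Let $f:U\to\mathbb R^m$ be any mapping. Let $Z$ be the set of critical points $x$ at which $f$ is of class $\mathcal N_n$ for some $n\ge\max\{2,\dim L_x-m+1\}$. Then $f(Z)$ is a null set.*

*In particular, if $d>m$ and $f$ is $(d-m+1)$-times Neustadt differentiable on $U$, its critical values form a null set.*

PROOF. Apply Theorem 5.1 for every $n\ge2$. By (5.2), each $x\in Z$ is an ordinary critical point of one of countably many restrictions $G|_M$, of class $C^{n-1,1}$ with $n\ge\max\{2,\dim M-m+1\}$. Moreover $f(x)=G(x)$. The assertion follows from Bates' theorem. □

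REMARK 6.1. The order $d-m+1$ cannot be lowered. Indeed, $C^k$ mappings are $k$-times Neustadt differentiable, so one may take the product of Whitney's example [16] on $\mathbb R^{d-m+1}$ with the identity of $\mathbb R^{m-1}$.

If $f(x+h)$ equals a polynomial in $h$ plus $O(|h|^n)$, then $f$ is of class $\mathcal N_n$ at $x$. Hence, for $d>m$, Theorem 6.1 contains the pointwise theorem of Azagra, Ferrera and Gómez-Gil [2, Theorem 1.1], and extends it to critical points at which $f$ is not even once Fréchet differentiable. Their scalar result [3, Theorem 1.13] requires a Taylor polynomial but bounds the remainder of order $d$ from one side only, and we do not claim to contain it.

REMARK 6.2. Unlike the results of [4, 6], Theorem 6.1 does not extend to Clarke critical points. Let $K\subset[0,1]$ be a Cantor set of positive measure, with bounded gaps $I_1,I_2,\dots$. Choose smooth $\beta_j$ supported in the middle third of $I_j$, with $|\beta_j|\le|I_j|^j$, $|\beta_j'|\le1$, and $\beta_j'=-1$ somewhere.

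The function $f(x)=x+\sum_j\beta_j(x)$ is Lipschitz and is smooth off $K$. At $x\in K$ it satisfies $f(x+h)=x+h+O(|h|^k)$ for every $k$. So it has Neustadt derivatives of all orders everywhere. Every point of $K$ is a limit of zeros of $f'$ and is therefore Clarke critical, while $f(K)=K$.

## 7. A Multiplier Rule in Mathematical Programming

Let $Q\subset\mathbb R^d$ be open, let $f:Q\to\mathbb R$ and $g:Q\to\mathbb R^m$, and let $B$ be a nonempty closed proper subset of $\mathbb R^m$. For $b\in\mathbb R^m$ consider

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)-b\in B,\ x\in Q. \tag{$\mathcal P_b$}$$

For $y\in B$, the cone of feasible directions $F(B;y)$ consists of those $w$ for which $y+tw'\in B$ for all $w'$ near $w$ and all small $t>0$. Let

$$\Delta_B=\operatorname{dist}(\cdot,B)-\operatorname{dist}(\cdot,\mathbb R^m\setminus B).$$

If $\Delta_B$ is Neustadt differentiable at $y\in\operatorname{bd}B$, then [9, Theorem 4.1] gives

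$$F(B;y)=\{w\mid\Delta_B^{(1)}(y;w)<0\}. \tag{7.1}$$

We call a feasible point $x$ *stationary* if no $h$ satisfies both

$$f^{(1)}(x;h)<0\quad\text{and}\quad g^{(1)}(x;h)\in F(B;g(x)-b).$$

By [9, Theorem 5.1], every local minimizer at which $f$ and $g$ are Neustadt differentiable is stationary. The two sets of directions just described need not be convex, so a separation theorem does not turn stationarity into a multiplier rule. The lineality spaces take its place.

THEOREM 7.1. *Let $n\ge\max\{2,d\}$, and let $f$ and $g$ be of class $\mathcal N_n$ at every point of $Q$. Suppose that at each $y\in\operatorname{bd}B$ the function $\Delta_B$ is of class $\mathcal N_n$ and $F(B;y)\ne\emptyset$. Then the following hold for almost every $b\in\mathbb R^m$.*

(i) *A feasible point $x$ of $(\mathcal P_b)$ is stationary if and only if there is a $\mu\in\mathbb R^m$ such that*

$$\begin{aligned}&\langle\mu,w\rangle\le0&&\text{for all }w\in F(B;g(x)-b),\\&f^{(1)}(x;h)+\langle\mu,g^{(1)}(x;h)\rangle\ge0&&\text{for all }h\in\mathbb R^d.\end{aligned} \tag{7.2}$$

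*This $\mu$ is unique.*

(ii) *The values of $f$ at the stationary points of $(\mathcal P_b)$ form a null subset of $\mathbb R$.*

PROOF. For $y\in\operatorname{int}B$ put $V_y=\mathbb R^m$. For $y\in\operatorname{bd}B$, let $V_y$ be the kernel of the restriction of $\Delta_B^{(1)}(y;\cdot)$ to its lineality space. By (7.1),

$$F(B;y)+V_y=F(B;y).$$

There are countably many $C^{n-1,1}$ manifolds $N$ such that each $y\in B$ lies in one of them with $T_yN=V_y$. Indeed, take $\mathbb R^m$ and, for each pair $(M',G')$ given by Theorem 5.1 for $\Delta_B$, take both $M'$ and the set of regular zeros of $G'|_{M'}$.

Apply Theorem 5.1 also to the mapping $(f,g)$, obtaining pairs $(M,(G^0,G^1))$. Consider the countably many mappings

$$M\times N\to\mathbb R^m,\qquad(x,y)\mapsto G^1(x)-y. \tag{7.3}$$

If $\dim N=m$, the mapping is a submersion. Otherwise $\dim(M\times N)-m+1\le d\le n$. By Bates' theorem, almost every $b$ is a regular value of all the mappings (7.3). Fix such a $b$.

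Let $x$ be feasible and put $y=g(x)-b$. Write $p=f^{(1)}(x;\cdot)$, $q=g^{(1)}(x;\cdot)$, $K=F(B;y)$ and $V=V_y$, and let $L$ be the lineality space of $(p,q)$. By (5.2) and the choice of $b$,

$$q(L)+V=\mathbb R^m. \tag{7.4}$$

(i) Condition (7.2) clearly implies stationarity. Conversely, let $x$ be stationary. By (7.4) and $K+V=K\ne\emptyset$, there is an $h_0$ with $q(h_0)\in K$.

If $e\in L$ and $q(e)\in V$, then $q(h_0+te)\in K$ for all real $t$. Hence $p(h_0)+tp(e)\ge0$ for all $t$, and so

$$p(e)=0\qquad(e\in L,\ q(e)\in V). \tag{7.5}$$

By (7.4) and (7.5), there is exactly one $\mu\in V^\perp$ such that $p+\langle\mu,q\rangle$ vanishes on $L$.

Given $h\in\mathbb R^d$ and $w\in K$, choose $e\in L$ with $q(h)+q(e)\in w+V\subset K$. Then

$$0\le p(h+e)=p(h)-\langle\mu,q(e)\rangle=p(h)+\langle\mu,q(h)\rangle-\langle\mu,w\rangle.$$

Taking $h=0$ gives the first line of (7.2). Letting $w\to0$ in the cone $K$ gives the second.

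Any $\mu$ satisfying (7.2) is orthogonal to $V$, because $K+V=K$. It also makes $p+\langle\mu,q\rangle$ vanish on $L$, where this function is linear and nonnegative. So the multiplier is unique.

(ii) The fiber of (7.3) over $b$ is a $C^{n-1,1}$ manifold of dimension at most $d$. If $x$ is stationary, then by (7.5) the point $(x,y)$ is critical for the function $G^0(x)$ on the corresponding fiber. Since $G^0(x)=f(x)$, Bates' theorem gives the assertion. □

REMARK 7.1. The assumptions on $B$ hold for Euclidean balls and for convex polyhedra with interior points. For these sets $\Delta_B$ is Lipschitz and is analytic on some interval $[0,\varepsilon)$ along every polynomial arc. In particular they cover finitely many inequality constraints, and the unit ball of $C(T)$ for a finite set $T$, which occurs in discrete Tchebycheff approximation.

The use of Sard's theorem to obtain a constraint qualification for almost every right-hand side is taken from Spingarn and Rockafellar [14], who treated smooth data. Theorem 5.1 supplies the manifolds on which that argument can be carried out for Neustadt differentiable data.
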